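# How Stable Can Augmented Lagrangian-Guided Denoising Be? Sharp Moment Thresholds for Wedge-Shaped Obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented Lagrangian-Guided Diffusion (ALGD; Cheng et al., 2026) adds a quadratic penalty of weight $\rho$ to the energy of a diffusion policy in order to stabilize denoising. We measure stability by the moments of the Jacobian $J$ of the generated action with respect to the initial noise. We study the continuous-time sampler with exact scores, Lipschitz critics and a confining reward on an unbounded action space, stopped at a polynomially small noise level.

Our main example is a planar cost given by the minimum of two affine functions with unit gradients, so that the unsafe actions form a wedge of angle $\alpha$. Let $p_c(\alpha)=1$ for $\alpha\le\pi/2$, and $p_c(\alpha)=(1+\sin\alpha)/(2\sin^2\alpha)$ otherwise. We prove that $\mathbb E\|J\|^p$ is polynomially bounded in $\rho$ for $p<p_c(\alpha)$, and is infinite for $p>p_c(\alpha)$ once $\rho$ is large. Without the penalty, $J$ is bounded whenever the policy is normalizable. We also find the exact exponential growth rate for a slab obstacle. In any dimension, we show that every non-convex penalty makes some moment grow at least exponentially.

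## 1. Introduction

Diffusion policies are attractive in safe reinforcement learning (RL) because the safe actions need not form a convex set. A robot may, for example, pass an obstacle on either side. The sampler must then commit to one side while denoising, and until it does, it amplifies small perturbations. This paper computes that amplification.

**Augmented Lagrangian Guidance.** Wu et al. (2024) used the augmented Lagrangian to convexify off-policy safe RL locally. Cheng et al. (2026) made it the energy of a diffusion policy. Their Theorem 3.2(a) shows that near the constraint boundary the penalty adds the positive semidefinite term $\rho\nabla Q_c\nabla Q_c^\top$ to the Hessian. They infer that denoising becomes more stable, but do not quantify this.

**Upper Bounds on Sensitivity.** Kim and Milman (2012) and Mikulincer and Shenfeld (2022, 2024) bound derivatives of diffusion-based transport maps for targets such as log-concave measures and Gaussian mixtures. Brigati and Pedrotti (2024) cover Lipschitz perturbations of convex energies, and Stéphanovitch (2026) develops the regularity theory further. These works give sufficient conditions for stability.

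**Lower Bounds on Sensitivity.** Salmona et al. (2022) show by isoperimetry that any map from Gaussian noise to well-separated modes has a large Lipschitz constant. The closest work to ours is Mooney et al. (2024). They exhibit a non-convex domain for which the derivative of the score has order $t^{-2}$ at noise variance $t$, at points with several nearest points in the domain. They also show that its order is $t^{-1}$ almost everywhere. These pointwise results do not determine how much expansion a random trajectory accumulates.

**Table 1.** Sensitivity of exact denoising as $\rho\to\infty$, in the setting of Section 2.

| Energy | Behavior of $J$ | Source |
|---|---|---|
| Standard Lagrangian, or convex penalty | Bounded | Brigati and Pedrotti |
| Any non-convex penalty | Some moment is at least $e^{c\rho}$ | Proposition 3.1 |
| Wedge of angle $\alpha$ | Moments polynomially bounded below $p_c(\alpha)$, infinite above | Theorem 3.2 |
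| Slab | Exact exponential rate for every $p\ge1$ | Theorem 3.3 |

We make three contributions.

1. We show that all moments are polynomially bounded exactly when the penalty is globally convex.
2. We determine the critical moment for a wedge. It depends only on the angle and changes form at a right angle. We also determine the growth rate for a slab.
3. We show that blow-up persists for smooth costs with a slightly rounded corner, and for other penalties that approach the hard constraint.

To our knowledge, neither the threshold nor the rate was previously known.

## 2. Preliminaries

**Notation.** We fix a state and omit it. The reward critic is $Q$, the cost critic is $Q_c$, and the budget is $h$. The multiplier $\lambda\ge0$ and temperature $\beta>0$ are fixed. Put
$$g=Q_c-h,\qquad W=\tfrac12[g]_+^2,\qquad \varepsilon=\beta/\rho\le1 .$$
Throughout we make the following assumption.

**(A)** $Q$ and $g$ are Lipschitz on $\mathbb R^m$, $Q(a)\le C_0-c_0|a|$ for some $c_0>0$, and $g$ is negative somewhere.

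Let $L=(\operatorname{Lip}Q+\lambda\operatorname{Lip}g)/\beta$. Positive constants $c,C$ may change from line to line but never depend on $\rho$. Matrix norms are operator norms.

**Diffusion Model.** The Boltzmann policy of the augmented Lagrangian is
$$\pi\propto e^{-U},\qquad U=-\frac Q\beta+\frac{[g+\lambda/\rho]_+^2}{2\varepsilon}.$$
We index the variance exploding SDE (Song et al., 2021) by its noise variance $t$, and write
$$\pi_t=\pi*\mathcal N(0,tI),\qquad u=\log\pi_t,\qquad H=\nabla^2u .$$
For a fixed $T>0$, the sampler draws $X_T\sim\pi_T$ and follows $dX=\nabla u\,ds+dB$ in the reversed time $s=T-t$. Like ALGD, it stops at a positive noise level $t_0$. Unless stated otherwise, $t_0=\varepsilon^2<T$. Any fixed power of $\varepsilon$ larger than one gives the same results.

**Problem Formulation.** For $t'\le t$, let $J_{t',t}$ be the derivative of $X_{t'}$ with respect to $X_t$, with the driving noise held fixed:
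$$-\partial_{t'}J_{t',t}=H(t',X_{t'})J_{t',t},\qquad J_{t,t}=I. \tag{1}$$
To first order, these matrices carry a perturbation from one noise level to a lower one. Set $J=J_{t_0,T}$ and
$$S_p(\rho)=\mathbb E\|J\|^p,\qquad p^*=\sup\{p>0:\ S_p(\rho)=O(\rho^C)\text{ for some }C\}.$$

> *Which moments of the sensitivity stay under control as the penalty grows, and how does the answer depend on the shape of the unsafe set?*

## 3. Main Results

We first treat general penalties, then solve two geometries exactly. All proofs are in Appendix B.

### 3.1 When Denoising Meets a Non-Convex Penalty

**Proposition 3.1 (Global convexity is necessary).** *Assume (A), in any dimension $m$.*

*(a) If $W$ is convex, then $\|J\|\le\exp(L^2T+4L\sqrt T)$ almost surely. For any $g$, the same bound holds for the standard Lagrangian policy $\propto e^{(Q-\lambda g)/\beta}$, provided it is normalizable.*

*(b) If $W$ is not convex, choose $a_0,v$ with $D_0:=W(a_0)-\frac12\big(W(a_0+v)+W(a_0-v)\big)>0$. There is $C$ such that, for all $p>0$,*
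$$\liminf_{\rho\to\infty}\ \frac\beta\rho\log S_p(\rho)\ge\frac{pD_0}{2m}-C .$$

*(c) In every case $p^*\ge1$.*

Thus $p^*=\infty$ exactly when $W$ is convex. Part (a) is a direct consequence of Brigati and Pedrotti (2024), and (c) is an auxiliary bound. Part (b) shows that curvature near the constraint boundary is insufficient, but it does not locate $p^*$.

### 3.2 The Exact Threshold at a Corner

Let $m=2$ and $a=(x,y)$. For $0<\alpha<\pi$, define
$$g_\alpha(x,y)=y\sin(\alpha/2)-|x|\cos(\alpha/2).$$
An action is safe when it satisfies at least one of two linear constraints. The unsafe set is a wedge of angle $\alpha$, and the safe set is connected.

**Theorem 3.2 (Critical moment of a wedge).** *Let $g=g_\alpha$, and let $Q$ be any reward satisfying (A). Then*
$$p^*=p_c(\alpha):=\begin{cases}1,&0<\alpha\le\pi/2,\\[3pt] \dfrac{1+\sin\alpha}{2\sin^2\alpha},&\pi/2\le\alpha<\pi .\end{cases}$$
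*More precisely:*

*(a) If $0<p<p_c(\alpha)$, then $S_p(\rho)=O(\rho^C)$ for some $C$.*

*(b) If $p>p_c(\alpha)$, then $S_p(\rho)=\infty$ for all sufficiently large $\rho$.*

It is convenient to associate with $p$ the number $\nu>0$ defined by
$$\nu(\nu+1)=2p. \tag{2}$$
The threshold is $\nu=1$ for $\alpha\le\pi/2$, and $\nu=1/\sin\alpha$ for larger angles.

> **Intuition for the formula.** Let $2\theta$ be the posterior log-odds that the clean action lies on the right. Perturbations grow at rate about $|\nabla\theta|^2\operatorname{sech}^2\theta$, so they grow while the sampler is undecided. The $p$-th moment weighs this growth against the probability of remaining undecided. The balance is governed by the Pöschl–Teller (1933) operator $\frac12\partial_\theta^2+p\operatorname{sech}^2\theta$, whose top eigenvalue is $\nu^2/2$. An undecided path can also slide along the axis of the wedge. Optimizing that motion is a Hardy-type problem, which brings in the angle.

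### 3.3 Exact Growth Rate and Robustness

For an obstacle of bounded width, we obtain the growth rate of every moment of order at least one.

**Theorem 3.3 (Slab).** *Let $g(x,y)=r-|x|$ with $r>0$, and assume (A). For every $p\ge1$,*
$$\lim_{\rho\to\infty}\frac\beta\rho\log S_p(\rho)=\frac{(\nu^2-1)r^2}{2}.$$
*In particular, $S_2(\rho)=\exp\big[\big(\tfrac{7-\sqrt{17}}4+o(1)\big)r^2\rho/\beta\big]$.*

The wedge is unbounded, and its cost has a kink. Exponential blow-up requires neither feature.

**Corollary 3.4 (Other costs and penalties).** *Let $m=2$ and $p>p_c(\alpha)$, and assume (A).*

*(a) Suppose that, after a rigid motion, $g=g_\alpha$ on $\{|a|\le r_0,\ |x|\ge r_1\}$, where $r_0>0$. If $r_1\ge0$ is below a positive constant depending only on $p,\alpha,r_0$ and $\operatorname{Lip}g$, then $S_p(\rho)\ge e^{c\rho}$ for all large $\rho$.*

*(b) Let $\pi^{(n)}$ be any densities with finite second moments that converge weakly to the policy $\propto e^{Q/\beta}\mathbf 1\{g_\alpha\le0\}$. There is $M=M(p,\alpha)$ such that, for every fixed $t_0\in(0,T/M]$, their samplers satisfy $\mathbb E\|J^{(n)}\|^p\to\infty$.*

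## 4. Examples and Discussion

*Question 1: Do ordinary obstacles cause instability?* **Yes.** Theorem 3.2 gives these values, rounded where necessary.

| $\alpha$ | $\le90^\circ$ | $120^\circ$ | $135^\circ$ | $150^\circ$ | $170^\circ$ |
|---|---|---|---|---|---|
| $p_c(\alpha)$ | $1$ | $1.24$ | $1.71$ | $3$ | $19.5$ |

For every wedge with $\alpha\le140^\circ$, a large penalty gives $J$ an infinite second moment. Next consider a rectangular or triangular obstacle, with $g$ the minimum of the inward signed distances to the lines through its sides. Proposition 3.1(c) and Corollary 3.4(a), with $r_1=0$, give $p^*=1$.

*Question 2: Is the cause a bottleneck between separated modes?* **Not for the wedge.** Take $Q=-\beta(|x|+|g_\alpha|)$. The map $(x,y)\mapsto(x,g_\alpha)$ is bi-Lipschitz with constant Jacobian determinant, and it sends $\pi$ to a log-concave product measure. Denoising in these coordinates has $\|J\|\le1$ for every $\rho$. The same policy therefore has a stable sampler, although denoising in the original coordinates is unstable.

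*Question 3: Would a smoother critic or another penalty prevent blow-up?* **Not in general.** Corollary 3.4(a) covers smooth costs obtained by rounding $|x|$ on $[-r_1,r_1]$. Part (b) covers every penalty or barrier whose policies converge to the hard-constrained one.

## 5. Conclusion

The local convexification in ALGD cannot be upgraded to a general guarantee of mean-square stability for exact denoising. All moments are polynomially bounded only when the penalty is globally convex. For a wedge, polynomial bounds stop at the exponent $p_c(\alpha)$, whatever the admissible reward, multiplier or temperature.

## Appendix Overview

Appendix A states the limitations. Appendix B proves the results in the order of the main text. The reduction of moment growth to a principal eigenvalue is classical (Arnold, 1984). Here it is carried out with explicit supersolutions and subsolutions.

## A. Limitations and Open Cases

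The results concern pathwise sensitivity with exact scores and the exact initial law. They do not cover learned scores or a fixed number of discrete steps. They do not contradict the distributional error bounds or training curves of Cheng et al. (2026).

The large moments come from rare paths: by Proposition 3.1(c) and Markov's inequality, $\|J\|$ is polynomially bounded with high probability. We do not settle the endpoint $p=p_c(\alpha)$, or compute $p^*$ for general obstacles.

## B. Theoretical Analysis

We use four basic facts.

**(F1) Decomposition.** Write $U=W/\varepsilon+V$. The function $q\mapsto([q+\lambda/\rho]_+^2-[q]_+^2)/(2\varepsilon)$ is nonnegative, with derivative in $[0,\lambda/\beta]$. Hence $V$ is $L$-Lipschitz, $V\ge-Q/\beta$, and $|V(0)|\le C$. By (A), $c\le\int e^{-U}\le C$, and $\pi_t(a)\le Ce^{-c|a|}$ for $t\le T$.

We also allow $\varepsilon=0$. In that case $V=-Q/\beta$, and $W/\varepsilon$ means zero on $\{g\le0\}$ and infinity elsewhere.

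**(F2) Posterior identities.** Let $Z$ have density proportional to $\pi(z)e^{-|z-a|^2/(2t)}$. Differentiation gives
$$\nabla u=\frac{\mathbb EZ-a}{t},\qquad H=\frac{\operatorname{Cov}Z}{t^2}-\frac It\succeq-\frac It .$$
The Gaussian weight decreases in $|z-a|$, so $\mathbb E|Z-a|\le\int|z-a|\pi(z)\,dz$. Thus $|\nabla u|\le(|a|+C)/t$, and the SDEs used here are well posed. By (1), all singular values of $J_{t',t}$ are at least $t'/t$. Therefore
$$\|J\|\ge(t_0/T)\,\|J_{t_1,t_2}\|\qquad(t_0\le t_1\le t_2\le T). \tag{3}$$

**(F3) Brigati and Pedrotti (2024, Theorem 1.3).** Suppose an integrable density is $e^{-F-V}$, with $F:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ convex and $V$ $L$-Lipschitz. Then the log-Hessian of its convolution with $\mathcal N(0,tI)$ lies between $-I/t$ and $(L^2+2L/\sqrt t)I$.

**(F4) Path law.** Read in increasing $t$, the sampler is a Brownian motion with marginals $\pi_t$ (Anderson, 1982). Let $\mathbb W_a$ denote expectation for Brownian motion run backward from $X_{t_2}=a$. Its space-time generator is $\mathcal D=-\partial_t+\frac12\Delta$. By symmetry of the heat kernel, every nonnegative functional $F$ of the path on $[t_1,t_2]$ satisfies
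$$\mathbb EF=\int\mathbb W_a\big[F\,\pi_{t_1}(X_{t_1})\big]\,da. \tag{4}$$

### B.1 Proof of Proposition 3.1

**(a)** Apply (F3) with $F=W/\varepsilon$, or with $F=0$ for the standard Lagrangian. Then integrate the Hessian bound in (1).

**(b)** Let $W_\eta(a)=\inf_z\{W(z)+|a-z|^2/(2\eta)\}$. This function is continuous and increases to $W$ as $\eta\downarrow0$. Choose $\eta<1<M$ with
$$W_\eta(a_0)-W(a_0)+D_0-|v|^2/(2M)\ge D_0/2,$$
and put $t_1=\eta\varepsilon$, $t_2=M\varepsilon$. By (F1),
$$u(t_1,a)\le-W_\eta(a)/\varepsilon+O(\log(1/\varepsilon)). \tag{5}$$
For $z\in\{a_0,a_0\pm v\}$, restrict the convolution to the ball $B(z,\varepsilon)$ and apply Jensen's inequality. Uniformly in $a$ and $t\in[t_1,t_2]$,
$$u(t,a)\ge-W(z)/\varepsilon-|a-z|^2/(2t)-O(\log(1/\varepsilon)). \tag{6}$$
Averaging over $z=a_0\pm v$ gives
$$u(t_2,a)\ge\frac{D_0-W(a_0)}\varepsilon-\frac{|a-a_0|^2+|v|^2}{2t_2}-O(\log(1/\varepsilon)). \tag{7}$$

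Let $\mathbb Q$ be the law of the process $dY=-\nabla u\,dt+dB$ on $[t_1,t_2]$, started uniformly in $B(a_0,\varepsilon)$. By (F2) and Gronwall's inequality, $\mathbb E_{\mathbb Q}|Y_t|^2\le C$. Hence
$$A:=\mathbb E_{\mathbb Q}\int_{t_1}^{t_2}|\nabla u|^2dt\le C/\varepsilon .$$
By Girsanov's theorem and (6), the sampler's law $\mathbb P$ on this interval satisfies $D_{\rm KL}(\mathbb Q\|\mathbb P)\le C/\varepsilon$.

Since $\partial_tu=\frac12(\Delta u+|\nabla u|^2)$, Itô's formula yields
$$\mathbb E_{\mathbb Q}\int_{t_1}^{t_2}\Delta u\,dt=\mathbb E_{\mathbb Q}\big[u(t_2,Y_{t_2})-u(t_1,Y_{t_1})\big]+\frac A2 .$$
Cauchy–Schwarz gives
$$\frac{\mathbb E_{\mathbb Q}|Y_{t_2}-a_0|^2}{2t_2}\le\frac{(\sqrt A+C)^2}{2}=\frac A2+o(1/\varepsilon).$$
Together with (5) and (7), this shows that $\mathbb E_{\mathbb Q}\int\Delta u\ge(D_0/2-o(1))/\varepsilon$.

Finally, $\|J_{t_1,t_2}\|^m\ge\det J_{t_1,t_2}=\exp\int\Delta u$. Apply the entropy inequality $\log\mathbb E_{\mathbb P}e^F\ge\mathbb E_{\mathbb Q}F-D_{\rm KL}(\mathbb Q\|\mathbb P)$ to $F=(p/m)\int\Delta u$, and use (3).

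**(c)** Itô's formula along the forward Brownian motion gives a pathwise entropy identity of the kind studied by Fontbona and Jourdain (2016):
$$\det J=\frac{\pi_T(X_T)}{\pi_{t_0}(X_{t_0})}\exp\Big(-\int_{t_0}^T\nabla u\cdot dX-\frac12\int_{t_0}^T|\nabla u|^2dt\Big).$$
Given $X_{t_0}$, the exponential has mean at most one. For $p<1$, Jensen's inequality and (F1) give $\mathbb E(\det J)^p\le C\int\pi_{t_0}^{1-p}\le C$. By (F2), $\|J\|\le(T/t_0)^{m-1}\det J$. ∎

### B.2 Proof of Theorem 3.2

We treat the wedge and the slab together by writing
$$g=r+n_2y-n_1|x|.$$
For the wedge, $r=0$ and $(n_1,n_2)=(\cos\frac\alpha2,\sin\frac\alpha2)$. For the slab, $(n_1,n_2)=(1,0)$.

Let $e^{u^\pm}$ be the convolution of $\pi\mathbf 1\{\pm x>0\}$ with $\mathcal N(0,tI)$. Define
$$\theta=\frac{u^+-u^-}2,\qquad w=\frac{u^++u^-}2,\qquad \mu=\frac{[r+n_2y]_+}{t+\varepsilon},\qquad E=\sqrt{\frac{1+|\theta|}t}.$$
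Then $\pi_t=2e^w\cosh\theta$. The heat equations $\mathcal De^{u^\pm}=0$ give
$$\mathcal Dw=-\tfrac12(|\nabla w|^2+|\nabla\theta|^2),\qquad \mathcal D\theta=-\nabla w\cdot\nabla\theta. \tag{8}$$

**Lemma B.1 (Structure of the score).** *The following hold uniformly in $\varepsilon\in[0,1]$, $t\in(0,T]$ and $a\in\mathbb R^2$.*

*(i) $\|H-\operatorname{sech}^2\theta\,\nabla\theta\nabla\theta^\top\|\le C/t$.*

*(ii) $x^2\le Ct(1+|\theta|)$, and $\theta(t,\cdot,y)$ has a zero in $[-Lt,Lt]$.*

*(iii) $\nabla\theta=n_1\mu e_1+O(E)$ and $\nabla w=-n_2\mu e_2+O(E)$.*

*(iv) $u\ge-\frac12(t+\varepsilon)\mu^2-C(1+|a|+\sqrt t\,\mu)$.*

*Proof.* The function $W$ is convex on each half-plane, so (F3) gives $\|\nabla^2u^\pm\|\le C/t$. Differentiating $u=\log(e^{u^+}+e^{u^-})$ twice shows that the matrix in (i) is a convex combination of these two Hessians. This proves (i).

We next locate the posterior means $m^\pm=a+t\nabla u^\pm$ of the two pieces. Suppose $x\ge0$. Put
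$$n=(-n_1,n_2),\qquad \mu_a=\frac{[g(a)]_+}{t+\varepsilon}\le\mu,\qquad z^\circ=a-t\mu_an .$$
Then $z_1^\circ\ge x$ and $[g(z^\circ)]_+=\varepsilon\mu_a$. The first-order condition shows that $z^\circ$ minimizes
$$\Psi(z)=|z-a|^2/(2t)+W(z)/\varepsilon$$
over the right half-plane, with value $\frac12(t+\varepsilon)\mu_a^2$. When $\varepsilon=0$, it is the projection onto the safe part of that half-plane.

On this half-plane, $\Psi-|\cdot-z^\circ|^2/(2t)$ is convex and minimized at $z^\circ$. Writing $d=|z-z^\circ|$, we obtain
$$(\Psi+V)\Big(\frac{z+z^\circ}2\Big)\le(\Psi+V)(z)-\frac{3d^2}{8t}+\frac{Ld}2 .$$
Negate, exponentiate and integrate in $z$. The change of variables to the midpoint contributes a factor $4$, so the posterior of the right piece satisfies $\mathbb E\exp(3d^2/(8t)-Ld/2)\le4$. Jensen's inequality now gives
$$|m^+-z^\circ|\le C\sqrt t. \tag{9}$$
The reflected statement holds for $m^-$ when $x\le0$.

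For (ii), compare the integrands of $e^{u^-}$ and $e^{u^+}$ at the points $(-z_1,z_2)$ and $(z_1,z_2)$, where $z_1>0$. Their ratio is at most $\exp(-2z_1(x/t-L))$. Hence $\theta\ge0$ at $x=Lt$, and likewise $\theta\le0$ at $x=-Lt$. For $x\ge0$, (9) and $m_1^-\le0$ give
$$\partial_x\theta=\frac{m_1^+-m_1^-}{2t}\ge\frac{x-C\sqrt t}{2t}.$$
Integration yields $\theta\ge x^2/(8t)-C$ for $x\ge Lt$. Reflection handles $x\le-Lt$, and $x^2/t\le L^2T$ in between.

For (iii), (9) gives $\nabla u^\pm=\mu(\pm n_1,-n_2)+O(t^{-1/2})$ at $x=0$. Moving to general $x$ changes these gradients by at most $C|x|/t$, which is $O(E)$ by (ii).

For (iv), by reflection we may take $x\ge0$. Restrict the convolution to $B(z^\circ-\sqrt t\,n,\sqrt t)$. On this ball, $g(z)\le r+n\cdot z\le g(z^\circ)$, so $W/\varepsilon\le\varepsilon\mu^2/2$. Also $|z-a|\le t\mu+2\sqrt t$ and $V(z)\le C+L|z|$. These bounds give (iv). ∎

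**Lemma B.2 (Upper bound).** *Let $G=\operatorname{sech}^2\theta\,|\nabla\theta|^2$. Fix $k\in(0,1]$ and $K>0$, and put*
$$\Phi_1=e^{kw}\operatorname{sech}^\nu\theta,\qquad \Phi_2=(\pi_t/2)^k,\qquad \Phi=K\Phi_1+\Phi_2 .$$
*Then $\Phi_1=\Phi_2\operatorname{sech}^{\nu+k}\theta$, and $(\mathcal D+pG)\Phi_i=B_i\Phi_i$, where*
$$B_1=-\frac{k(1-k)}2|\nabla w|^2+(1-k)\nu\tanh\theta\,\nabla w\cdot\nabla\theta+\frac{\nu^2-k}2|\nabla\theta|^2,$$
$$B_2=-\frac{k(1-k)}2|\nabla u|^2+pG .$$
*If $(\mathcal D+pG)\Phi\le\Lambda(t)\Phi$ on $[t_0,T]\times\mathbb R^2$, then*
$$S_p\le C(T/t_0)^C\exp\int_{t_0}^T\Lambda\,dt .$$

*Proof.* By (2), the function $f=\operatorname{sech}^\nu$ satisfies
$$\tfrac12f''+p\operatorname{sech}^2\theta\,f=\tfrac12\nu^2f. \tag{10}$$
The formula for $B_1$ follows from the chain rule, (8) and (10). The formula for $B_2$ follows from $\mathcal D\pi_t=0$.

Under $\mathbb W_a$, the process $\Phi(t,X_t)\exp\int_t^T(pG-\Lambda)$ is a nonnegative local supermartingale as $t$ decreases, hence a supermartingale. By (F1), $\pi_{t_0}\le C\Phi(t_0,\cdot)$ and $\int\Phi(T,a)\,da\le C$. Thus (4) gives $\mathbb Ee^{p\int G}\le Ce^{\int\Lambda}$. Finally, Lemma B.1(i) and (1) give $\|J\|\le(T/t_0)^Ce^{\int G}$. ∎

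**Lemma B.3 (Lower bound).** *Fix $p>0$, $\eta\in(0,1)$ and $M>1$. Let $\ell>0$ satisfy $\varepsilon\le(1-\eta)\ell$ and $M\ell\le T$. Put $t_1=\ell-\varepsilon$ and $t_2=M\ell-\varepsilon$.*

- *For the wedge, fix a positive $\psi\in C^2[1,M]$, put $\omega=\psi/n_2$, and let $R>0$ be arbitrary.*
- *For the slab, put $\psi=1$, $\omega=0$ and $R=r/\sqrt\ell$.*

*Define*
$$\mathcal E=\int_1^M\Big(\frac{\nu^2n_1^2\psi^2}{\tau^2}-\omega'^2\Big)d\tau-\psi(1)^2 .$$
*Then, as $R\to\infty$, uniformly in $\varepsilon$ and $\ell$,*
$$\mathbb E\|J_{t_1,t_2}\|^p\ge\ell\exp\big[(\mathcal E/2-o(1))R^2\big].$$

*Proof.* Measure space in units of $\sqrt\ell$ and use the time $\tau=(t+\varepsilon)/\ell\in[1,M]$. All coordinates and derivatives in this proof use these units, in which the Hessian is $\ell H$. Note that $\eta\le t/\ell\le M$. Put
$$\bar y=R\omega(\tau),\qquad z=y-\bar y,\qquad b=n_1R\psi(\tau)/\tau .$$

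**Step 1: A truncated eigenfunction.** Fix $\gamma>0$, and let $\chi(\theta)=\operatorname{sech}^\nu\theta-\operatorname{sech}^\nu\theta_0$. By (10),
$$\tfrac12\chi''+p\operatorname{sech}^2\theta\,\chi-\big(\tfrac12\nu^2-\gamma\big)\chi=\gamma\chi+\operatorname{sech}^\nu\theta_0\,\big(\tfrac12\nu^2-p\operatorname{sech}^2\theta\big). \tag{11}$$
For large $\theta_0$, the right side is strictly positive on $[-\theta_0,\theta_0]$. This is clear where $p\operatorname{sech}^2\theta\le\nu^2/4$. Elsewhere, $\chi$ stays bounded away from zero as $\theta_0\to\infty$, while the second term tends to zero. Fix such a $\theta_0$.

**Step 2: Expansion inside a tube.** Let
$$\mathcal T=\{1\le\tau\le M,\ |\theta|\le\theta_0,\ |z|\le R^{3/4}\}.$$
By Lemma B.1(ii), $x=O(1)$ on $\mathcal T$, so the tube is compact. Lemma B.1 and (8) give, uniformly on $\mathcal T$,
$$\partial_x\theta=b+O(R^{3/4}),\qquad \partial_y\theta=O(1),\qquad \mathcal D\theta=O(R), \tag{12}$$
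$$\ell H=b^2\operatorname{sech}^2\theta\,e_1e_1^\top+o(R^2),\qquad u|_{\tau=1}\ge-\tfrac12R^2\psi(1)^2-o(R^2). \tag{13}$$

Consider a path that stays in $\mathcal T$, and evolve the tangent vector $\xi$ backward from $e_1$ using (1). We have $b^2\operatorname{sech}^2\theta\ge cR^2$. By (13), $\xi_1^2-\xi_2^2$ therefore increases strictly whenever it vanishes. So $|\xi_2|\le|\xi_1|$ throughout, and $\log|\xi_1|$ grows at rate at least $b^2\operatorname{sech}^2\theta-o(R^2)$. Hence
$$\|J_{t_1,t_2}\|\ge\exp\Big(\int_1^Mb^2\operatorname{sech}^2\theta\,d\tau-o(R^2)\Big). \tag{14}$$

**Step 3: A subsolution.** Let $\zeta=\exp(-\bar y'z-Rz^2)$. On $\mathcal T$,
$$\frac{\mathcal D\zeta}\zeta=-\tfrac12\bar y'^2+\bar y''z+2R^2z^2-R\ge-\tfrac12\bar y'^2-o(R^2),\qquad \partial_y\log\zeta=O(R^{7/4}).$$
The product rule gives
$$\frac{\mathcal D(\chi\zeta)}\zeta=\chi'\mathcal D\theta+\tfrac12\chi''|\nabla\theta|^2+\chi\frac{\mathcal D\zeta}\zeta+\chi'\,\partial_y\theta\,\partial_y\log\zeta .$$
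By (12), this is at least $\frac12b^2\chi''-\frac12\bar y'^2\chi-o(R^2)$. The strict positivity in (11), multiplied by $b^2$, absorbs the error. Thus, for large $R$,
$$(\mathcal D+pb^2\operatorname{sech}^2\theta)(\chi\zeta)\ge\Gamma\chi\zeta\quad\text{on }\mathcal T,\qquad \Gamma:=\big(\tfrac12\nu^2-\gamma\big)b^2-\tfrac12\bar y'^2 .$$

**Step 4: Optional stopping.** Start backward Brownian motion at $\tau=M$ in the set $\{|z|\le1,\ |\theta|\le\theta_0/2\}$. By Lemma B.1(ii) and (12), this set has area at least $c/R$. The process
$$N_\tau=\chi\zeta\,\exp\int_\tau^M(pb^2\operatorname{sech}^2\theta-\Gamma),$$
stopped on reaching the lateral boundary of $\mathcal T$, is a bounded submartingale as $\tau$ decreases. Its initial value is at least $e^{-CR}$.

It vanishes on an exit through $|\theta|=\theta_0$. On an exit through $|z|=R^{3/4}$, it is at most $\exp(CR^2-R^{5/2})$, which is negligible. At $\tau=1$, we have $\chi\zeta\le\exp(\bar y'^2/(4R))\le e^{CR}$. It follows that
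$$\mathbb W_a\Big[\exp\Big(p\int_1^Mb^2\operatorname{sech}^2\theta\Big);\ \text{the path stays in }\mathcal T\Big]\ge\exp\Big(\int_1^M\Gamma-CR\Big).$$

Insert this bound, (13) and (14) into (4). Undoing the spatial scaling contributes a factor $\ell$. The resulting lower bound is
$$\ell\exp\Big[\Big(\frac{\mathcal E}2-\gamma\int_1^M\frac{n_1^2\psi^2}{\tau^2}\,d\tau-o(1)\Big)R^2\Big].$$
Since $\gamma$ was arbitrary, the lemma follows. ∎

**Proof of Theorem 3.2(a).** Define
$$2\kappa=k(1-k)n_2^2-(\nu^2-k)n_1^2=k-k^2n_2^2-\nu^2n_1^2 .$$
We can choose $k\in(0,1)$ with $\kappa>0$, as follows.

- If $\alpha>\pi/2$, take $k=1/(2n_2^2)$ and use $\nu<1/\sin\alpha=1/(2n_1n_2)$.
- If $\alpha\le\pi/2$, take $k$ close to $1$ and use $\nu<1$.

By Lemma B.1(iii), $B_1=-\kappa\mu^2+O(\mu E+E^2)\le-\kappa\mu^2/2+CE^2$. Since $E^2\Phi_1\le C\Phi_2/t$, we obtain
$$B_1\Phi_1\le-\tfrac12\kappa\mu^2\Phi_1+C\Phi_2/t .$$

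Next, $\nabla u=\nabla w+\tanh\theta\,\nabla\theta$, so $\partial_yu=-n_2\mu+O(E)$. Therefore
$$|\nabla u|^2\ge\operatorname{sech}\theta\,(\partial_yu)^2\ge\tfrac12n_2^2\mu^2\operatorname{sech}\theta-\frac Ct,\qquad G\le2\mu^2\operatorname{sech}^2\theta+\frac Ct. \tag{15}$$
It follows that $B_2\le2p\mu^2\mathbf 1\{|\theta|\le\theta_1\}+C/t$ for some constant $\theta_1$.

Choose $K$ with $\frac12K\kappa\operatorname{sech}^{\nu+k}\theta_1\ge2p$. Then $(\mathcal D+pG)\Phi\le C\Phi/t$. Lemma B.2 gives $S_p\le C(T/t_0)^C$, which is polynomial in $\rho$.

**Proof of Theorem 3.2(b).** Take $\psi=\tau^q$ with $q<1/2$. As $M\to\infty$,
$$\mathcal E\longrightarrow\frac{\nu^2n_1^2-q^2/n_2^2}{1-2q}-1 .$$
This limit can be made positive.

- If $\alpha\ge\pi/2$, then $\nu^2n_1^2>1/(4n_2^2)$, and we take $q$ close to $1/2$.
- If $\alpha<\pi/2$, take $q=n_2^2$. The limit is $(\nu^2-1)n_1^2/(n_1^2-n_2^2)>0$.

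Fix $q$ and $M$ with $\mathcal E>0$, and put $\ell=2\varepsilon$, $\eta=1/2$. For all large $\rho$, Lemma B.3 applies and its interval lies in $[t_0,T]$. Keep $\rho$ fixed and let $R\to\infty$. The lemma and (3) give $S_p(\rho)=\infty$. ∎

### B.3 Proof of Theorem 3.3 and Corollary 3.4

**Proof of Theorem 3.3.** Here $\mu=r/(t+\varepsilon)$ and $\nu\ge1$.

For the upper bound, take $k=1$ in Lemma B.2 and fix $\gamma>0$. Lemma B.1(iii) and the bound on $G$ in (15), which also holds for the slab, give
$$B_1\le\big(\tfrac12(\nu^2-1)+\gamma\big)\mu^2+C_\gamma E^2,\qquad B_2\le\big(\gamma+C_\gamma\operatorname{sech}^{\nu+1}\theta\big)\mu^2+C/t .$$
With $K=C_\gamma/\gamma$, the hypothesis of Lemma B.2 holds for
$$\Lambda=\big(\tfrac12(\nu^2-1)+2\gamma\big)\mu^2+C'_\gamma/t .$$
Since $\int\mu^2dt\le r^2/\varepsilon$, letting $\varepsilon\to0$ and then $\gamma\to0$ gives $\limsup\varepsilon\log S_p\le(\nu^2-1)r^2/2$.

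For the lower bound, use Lemma B.3 with $\ell=\varepsilon/(1-\eta)$. Together with (3), it gives
$$\liminf\varepsilon\log S_p\ge\tfrac12(1-\eta)r^2\big(\nu^2(1-1/M)-1\big).$$
Let $\eta\to0$ and $M\to\infty$. ∎

**Proof of Corollary 3.4(a).** Compare the target with the wedge target having the same $Q$ and $\lambda$. Take $\psi$, $M$ and $\ell=2\varepsilon$ as in the proof of Theorem 3.2(b). Let $R=\delta/\sqrt\ell$, where $\delta>0$ is fixed below. Build $\theta$ and $\mathcal T$ from the wedge target, with $\gamma$ small enough to keep the exponent in Step 4 positive.

The proof of Lemma B.3 uses the density being sampled only through (13) and (4). It is therefore enough to verify (13) for the actual target.

We work in the original units. On the tube,
$$|a|\le C_1\delta,\qquad |x|=O(\sqrt\ell),\qquad I:=\tfrac12(t+\varepsilon)\mu^2\le C_1R^2,\qquad n_1t\mu\ge c_1\delta,$$
where $c_1,C_1$ depend only on $p$ and $\alpha$. The two unnormalized posterior densities $e^{-|z-a|^2/(2t)-U(z)}$ agree on
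$$\Omega=\{|z|\le r_0,\ |z_1|\ge r_1\}.$$
By Lemma B.1(iv), the wedge version has total mass at least $e^{-I-o(R^2)}$. We claim that both versions, weighted by $1+|z|^2$, have mass at most $e^{-I-cR^2}$ outside $\Omega$.

Both energies are bounded below. The Gaussian factor thus proves the claim on $\{|z-a|\ge C_2\delta\}$ for a large $C_2=C_2(p,\alpha)$. Fix $\delta\le r_0/2$ with $(C_1+C_2)\delta\le r_0/2$, and assume $r_1\le\delta$.

The remaining points outside $\Omega$ satisfy $|z_1|<r_1$ and $|z|\le(C_1+C_2)\delta$. Moving horizontally into $\Omega$ shows that $|g-g_\alpha|\le(\operatorname{Lip}g+1)r_1$ there. Hence the two values of $W/\varepsilon$ differ by at most $C(r_1/\delta)R^2$.

At these points, replacing $a$ by $(0,y)$ changes the wedge function $\Psi$ of Lemma B.1 by $O(R)$. After the replacement, its minimizers on the two half-planes have value $I$ and first coordinates $\pm n_1t\mu$. For $r_1<c_1\delta$, strong convexity gives
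$$\Psi(z)\ge I+\frac{(c_1\delta-r_1)^2}{2t}-O(R).$$
Since $t\le M\ell$, the claim follows when $r_1/\delta$ is small enough.

The two posterior covariances now differ by $O(e^{-cR^2})$. By (F2), the two matrices $\ell H$ differ by $o(1)$. By (F1), the two functions $u$ differ by $O(1)$. So (13) holds for the actual target. Since $R^2=\delta^2\rho/(2\beta)$, Step 4 and (3) give $S_p\ge e^{c\rho}$.

**Proof of Corollary 3.4(b).** Use the same $\psi$ and $M$, now with $\varepsilon=0$ and $\ell=t_0$. Letting $R\to\infty$ in Lemma B.3 and using (3) shows that the limiting policy has $\mathbb E\|J\|^p=\infty$.

Weak convergence implies that $\pi_t^{(n)}$ and its spatial derivatives converge locally uniformly on $[t_0,T]\times\mathbb R^2$. The limit is positive, so the log-Hessians converge locally uniformly too. By (1), $J^{(n)}\to J$ along every fixed continuous path. Fatou's lemma applied to (4) gives $\mathbb E\|J^{(n)}\|^p\to\infty$. ∎
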